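# Finding the nearest distribution-equivalence pattern of a linear acyclic causal model including Gaussian noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns the correction of errors in learning linear causal models. When some disturbances are Gaussian, the causal DAG is identifiable only up to its distribution-equivalence pattern (DEP). The algorithm of Cai, Gao and Hara [5] obtains the DEP from the Markov equivalence class by statistical tests, but after a wrong test its output need not be the DEP of any model. We ask how hard it is to find the DEP nearest to such an output.

We show that a nearest DEP can be found in time $2^{O(\sqrt k)}p^{O(1)}$, where $p$ is the number of variables and $k$ is the number of edges that must be changed. The exponent is optimal under the exponential time hypothesis. Approximability depends on the Gaussian disturbances. If only $O(\log p)$ specified disturbances can be Gaussian, there is a polynomial time approximation scheme. If all disturbances but one are known to be Gaussian, approximation within $p^{2-\delta}$ is NP-hard for every $\delta>0$.

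## 1. Introduction

Many causal discovery methods assemble a graph from separate statistical tests. Their correctness is proved on the assumption that every test is answered correctly. With a finite sample some answers are wrong, and the assembled graph may describe no causal model at all.

We consider linear acyclic models $\boldsymbol X=B\boldsymbol X+\boldsymbol e$ that are faithful and have independent continuous disturbances. The PC algorithm [22] identifies the Markov equivalence class (MEC) of the causal DAG, represented by a d-separation-equivalence pattern (DSEP). Shimizu et al. [21] proved that the DAG itself is identifiable if all disturbances are non-Gaussian, a model known as LiNGAM. Hoyer et al. [15] allowed Gaussian disturbances and showed that the identifiable object is then the distribution-equivalence pattern (DEP).

Cai, Gao and Hara [5] gave a polynomial time algorithm that turns a DSEP into a DEP by Gaussianity tests and independence tests. They observed that test errors can create cycles and new V-structures, and they proposed a randomized procedure for removing these. They also noted that this procedure may change more edges than necessary.

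In this paper, we regard the DEPs over a given DSEP as an error-correcting code and ask for the complexity of decoding it. That is, given arbitrary marks on the edges, we look for the DEP that disagrees with the fewest of them. As far as we know, this problem has not been studied, except for LiNGAM with a complete DSEP, where it is the feedback arc set problem in tournaments. That special case has a subexponential parameterized algorithm [2, 9, 10, 18] and a polynomial time approximation scheme (PTAS) [19].

We prove that the subexponential algorithm extends to every DSEP and to any mixture of Gaussian and non-Gaussian disturbances, and we give a matching lower bound. The PTAS also extends to every DSEP when there are few Gaussian disturbances. With many Gaussian disturbances there is not even a constant factor approximation, unless P = NP.

Section 2 reviews the earlier results that we use. Section 3 states the problem and presents the algorithms. Section 4 gives the lower bounds, and Section 5 contains concluding remarks. All proofs are in the Appendix.

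### 1.1 Terminologies and notations

We identify $\boldsymbol X$ with a set of $p\ge2$ nodes. In a mixed graph, the edge between $u$ and $v$ has one of three *marks*: $u\to v$, $u\leftarrow v$ or $u-v$. For mixed graphs $M$ and $M'$ with the same skeleton, the structural Hamming distance $d(M,M')$ is the number of edges whose marks differ.

The set of parents of $v$ in a DAG is $Pa(v)$. A clique is a possibly empty set of pairwise adjacent nodes. For a node set $C$, we write $\partial C$ for the set of nodes outside $C$ with a neighbor in $C$. We write $\mathrm{comp}(C)$ for the set of connected components of the subgraph induced by $C$. Logarithms have base 2.

## 2. Related studies

### 2.1 DSEP and directed moral graphs

Following [5], a *directed moral graph* (DMG) is a weakly connected DAG in which every $Pa(v)$ is a clique. We use three known facts.

**Proposition 2.1.**

1. (Andersson et al. [3]; see also [13].) The connected components of the undirected part of a DSEP are induced chordal subgraphs. The MEC consists of the DAGs obtained by orienting each of them, independently, as a DMG.
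2. (Cai et al. [5, Appendix A.3].) Every weakly connected induced subgraph of a DMG is a DMG and has exactly one source.
3. (Maximum cardinality search [23].) In a connected chordal graph, every ordering of a clique is the beginning of a topological order of some DMG on that graph. There are at most $p$ maximal cliques. These cliques and one DMG can be found in polynomial time.

He et al. [14] counted the DAGs in a MEC by choosing sources recursively. Wienöbst et al. [24] made the counting polynomial by choosing maximal cliques instead. Our two recursions adapt these two ideas.

### 2.2 DEP

Let $G$ be a DAG and let $N$ be the set of nodes with non-Gaussian disturbances. Hoyer et al. [15, Definition 4] obtain the DEP $D(G,N)$ from the DSEP by orienting the edges that meet $N$ as in $G$ and then applying Meek's rules.

Since these rules are complete [20], the DEP has the following equivalent description. Let $[G,N]$ be the set of DAGs that are Markov equivalent to $G$ and agree with $G$ on all edges meeting $N$. An edge is directed in $D(G,N)$ if all members of $[G,N]$ orient it in the same way, and is undirected otherwise.

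Thus a DEP is also an interventional essential graph for single-node interventions on $N$. Hauser and Bühlmann [13] characterized these graphs.

### 2.3 Exception handling

Algorithm 4 of [5] traverses an inconsistent graph in a random order and directs edges away from the nodes visited earlier. Two examples show why a different method is needed.

First, one error can destroy the whole output. Let the true DEP be the complete DAG with order $x_1,\dots,x_p$, where $p\ge4$, and suppose that only $x_1\to x_p$ is reversed. With uniform random choices, the procedure returns a uniformly random order, which has $p(p-1)/4$ wrong edges on average. The nearest DEP is the true one.

Second, it is not enough to remove cycles and V-structures. Over a complete DSEP on four nodes, consider $x_1-x_2$ and $x_3-x_4$ with all edges directed from $\{x_1,x_2\}$ to $\{x_3,x_4\}$. This chain graph is not a DEP. Its undirected edges force $N=\emptyset$, and then no edge can be directed.

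Conflicts among conditional independence tests have been resolved by general constraint solvers [16] and studied in an unreliable oracle model [12]. Those works concern errors in learning the MEC, whereas we treat errors made after it is known.

### 2.4 Feedback arc set in tournaments

Making a tournament acyclic by reversing the fewest edges is NP-hard [1, 7]. If $k$ reversals suffice, the problem can be solved in time $2^{O(\sqrt k)}p^{O(1)}$ [9, 18], improving on [2]. Fomin and Pilipczuk [10] obtained this bound by enumerating cuts and counting them with integer partitions. We borrow that technique. We also use the following result as a subroutine.

**Proposition 2.2** (Kenyon-Mathieu and Schudy [19], derandomized version). Fix $\varepsilon>0$. Given weights $w_{uv}\ge0$ with $w_{uv}+w_{vu}=1$, one can find in polynomial time a linear order for which $\sum_{u\text{ before }v}w_{vu}$ is at most $1+\varepsilon$ times its minimum.

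## 3. Proposed Algorithm

### 3.1 The nearest DEP

The input is a DSEP $G_{\mathrm{dsep}}$ and an arbitrary mixed graph $M$ with the same skeleton. We also allow prior knowledge in the form of disjoint sets $\boldsymbol X_{\mathrm{ng}}$ and $\boldsymbol X_{\mathrm{ga}}$, whose disturbances are known to be non-Gaussian and Gaussian, respectively. Both sets are empty in the setting of [5], and $\boldsymbol X_{\mathrm{ng}}=\boldsymbol X$ in LiNGAM.

**Definition 3.1.** A DEP is *admissible* if it equals $D(G,N)$ for some $G$ in the MEC and some $N$ with $\boldsymbol X_{\mathrm{ng}}\subseteq N\subseteq\boldsymbol X\setminus\boldsymbol X_{\mathrm{ga}}$. Let $k$ be the minimum of $d(M,D)$ over admissible DEPs $D$. An admissible $D$ is a *nearest DEP* if $d(M,D)=k$, and a *$\rho$-approximation* if $d(M,D)\le\rho k$.

The next proposition shows that a nearest DEP is close to the truth.

**Proposition 3.2.** Assume that the true DEP $D_0$ is admissible.

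1. Every $\rho$-approximation $D$ satisfies $d(D,D_0)\le(1+\rho)\,d(M,D_0)$.
2. Assume that the marks of $M$ differ from those of $D_0$ independently, each with probability at most $\eta\in(0,1/2)$. Put $\theta=(4\eta(1-\eta))^{1/4}$. The probability that some nearest DEP $D$ has $d(D,D_0)\ge t$ is at most $2^p(1-\theta)^{-p-1}\theta^t$.

In the idealized setting of part 2, only $O_\eta(p)$ errors remain with high probability, although $M$ may contain order $p^2$ errors. For linear orders, a bound of this type is due to Braverman and Mossel [4].

By Proposition 2.1(1), the set $[G,N]$ is a product over the undirected components of $G_{\mathrm{dsep}}$. The directed edges of $G_{\mathrm{dsep}}$ contribute a fixed amount to the distance. Hence the components can be treated separately. From now on, $H$ is one component and $V$ is its node set.

### 3.2 Reading a DEP from a DAG

Let $G$ be a DMG on $H$ and let $N\subseteq V$. If $v$ is not the source, its parents are linearly ordered by $G$, so it has a *last parent* $u$. We define sets $Q(v)$ along a topological order. The source has $Q(v)=\emptyset$, and every other node has

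$$
Q(v)=\begin{cases}Q(u)&\text{if }u\notin N,\ v\notin N\text{ and }Q(u)\subseteq Pa(v),\\ Pa(v)&\text{otherwise.}\end{cases}\tag{3.1}
$$

In the first case we say that $v$ is *tied* to $u$. The ties generate a partition of $V$ into connected sets, which we call *classes*.

**Theorem 3.3.**

1. An edge is undirected in $D(G,N)$ if and only if its ends lie in the same class. The parents of $v$ in $D(G,N)$ are exactly $Q(v)$.
2. The classes can be ordered so that every directed edge goes from an earlier class to a later one.
3. Reorienting each class as an arbitrary DMG gives a member of $[G,N]$.

The chain graph structure in parts 2 and 3 is known [13, 15]. What we need is rule (3.1), which passes only one set from a node to the next.

### 3.3 Algorithm for finding the nearest DEP

For a node $v$ and sets $P\subseteq S$ of its neighbors, put

$$
\mathrm{err}(v,S,P)=|\{a\in P: a\to v\notin M\}|+|\{a\in S\setminus P: a-v\notin M\}|.
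$$

By Theorem 3.3, the distance from $M$ to $D(G,N)$ on $H$ is $\sum_v\mathrm{err}(v,Pa(v),Q(v))$.

A *cell* is a nonempty connected set $C\subseteq V$ such that $\partial C$ is a clique. For a cell $C$ and $P\subseteq\partial C$, define $f(C,P)$ as the minimum of the following quantities over all $v\in C$ that are adjacent to every node of $\partial C$:

$$
\begin{aligned}
&\mathrm{err}(v,\partial C,\partial C)+\sum_{C'\in\mathrm{comp}(C\setminus\{v\})}f(C',\partial C')&&\text{if }v\notin\boldsymbol X_{\mathrm{ga}},\\
&\mathrm{err}(v,\partial C,P)+\sum_{C'\in\mathrm{comp}(C\setminus\{v\})}f(C',P[C'])&&\text{if }v\notin\boldsymbol X_{\mathrm{ng}}.
\end{aligned}\tag{3.2}
$$

Here $P[C']=P$ if $P\subseteq\partial C'$, and $P[C']=\partial C'$ otherwise. Both lines make $v$ the source of $C$. The first gives it a non-Gaussian disturbance, and the second a Gaussian one.

If $H$ has a large clique, (3.2) has exponentially many states. Most of them can be discarded when $k$ is small. A *$\kappa$-cut* of a maximal clique $K$ is a set $L\subseteq K$ such that $a\to b\notin M$ for at most $\kappa$ pairs $(a,b)\in L\times(K\setminus L)$.

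Cuts alone do not describe the parent sets, since a large Gaussian class may have no small cut inside it. We therefore fix one DMG $G_0$ on $H$, with parent sets $Pa_0(v)$, and use it to order every class. Define

$$
\mathcal S_\kappa=\{L\cup(L'\cap Pa_0(v)) : v\in V,\ L\text{ and }L'\text{ are }\kappa\text{-cuts of the same maximal clique}\}.
$$

**Algorithm 1** (Finding a nearest DEP on $H$).

*Input:* $H$, $M$, $\boldsymbol X_{\mathrm{ng}}$, $\boldsymbol X_{\mathrm{ga}}$. *Output:* a nearest DEP on $H$.

1. Find the maximal cliques of $H$ and a DMG $G_0$. Set $\kappa\leftarrow0$.
2. List the $\kappa$-cuts of every maximal clique and form $\mathcal S_\kappa$.
3. Evaluate (3.2), setting $f(C,P)=\infty$ unless both $\partial C$ and $P$ belong to $\mathcal S_\kappa$.
4. If $f(V,\emptyset)>\kappa$, increase $\kappa$ by one and go to step 2.
5. Recover $(G,N)$ from the minimizing choices and return $D(G,N)$, computed by (3.1).

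### 3.4 Complexity Analysis

Let $\omega$ be the size of the largest undirected clique of $G_{\mathrm{dsep}}$.

**Theorem 3.4.** For every DSEP and any prior knowledge, the following hold.

1. The unrestricted recursion (3.2) finds a nearest DEP in time $3^\omega p^{O(1)}$.
2. Algorithm 1 finds a nearest DEP in time $2^{O(\sqrt k)}p^{O(1)}$.

In particular, a nearest DEP is found in polynomial time whenever $O(\log^2p)$ marks are wrong, however large the MEC is.

For larger $k$ we turn to approximation. Let $g=p-|\boldsymbol X_{\mathrm{ng}}|$ be the number of disturbances that may be Gaussian.

**Theorem 3.5.** For every fixed $\varepsilon\in(0,1]$, there is a polynomial time algorithm that finds, for every DSEP, a $\rho$-approximation with

$$
\rho=1+\varepsilon+\varepsilon\,\frac{g^2}{\log^2p}.
$$

Hence there is a PTAS for LiNGAM, and more generally for models with $g=O(\log p)$.

## 4. Lower Bounds

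The next theorem shows that the quadratic dependence on $g$ in Theorem 3.5 is necessary.

**Theorem 4.1.** Fix $\delta\in(0,1)$. Unless P = NP, no polynomial time algorithm finds a $p^{2-\delta}$-approximation. This holds even if one disturbance is known to be non-Gaussian and all the others are known to be Gaussian.

No distance exceeds $p^2/2$, so the exponent is the largest possible. Adding isolated non-Gaussian nodes shows that the ratio $g^{2-\delta}$ is unattainable even when $g\le p^\gamma$, for any fixed $\gamma>0$.

The problem is also hard without prior knowledge. Recall that the exponential time hypothesis (ETH) implies that a minimum vertex cover of an $n$-node graph cannot be found in time $2^{o(n)}$ [17].

**Theorem 4.2.** Let $\boldsymbol X_{\mathrm{ng}}=\boldsymbol X_{\mathrm{ga}}=\emptyset$.

1. Fix $\delta\in(0,1)$. Unless P = NP, no polynomial time algorithm finds a $2^{\log^{1-\delta}p}$-approximation.
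2. Under ETH, no algorithm finds a nearest DEP in time $2^{o(\sqrt k)}p^{O(1)}$ or $2^{o(\omega)}p^{O(1)}$.

These bounds apply to any exception handling that sees only the input of Section 3.1 and returns an admissible DEP $D$. Suppose it guarantees $d(D,D_0)\le\rho\,d(M,D_0)$ for every admissible true DEP $D_0$. Taking $D_0$ to be a nearest DEP shows that $D$ is a $(1+\rho)$-approximation. Thus, unless P = NP, no polynomial time procedure of this kind can keep the growth of the number of errors within a constant factor. For LiNGAM, the factor $2+\varepsilon$ is attainable by Theorem 3.5 and Proposition 3.2.

## 5. Conclusion

We studied the problem of replacing an erroneous mixed graph by the nearest DEP. It can be solved in time $2^{O(\min\{\omega,\sqrt k\})}p^{O(1)}$, and under ETH the order of the exponent is optimal in each parameter. It has a PTAS when $O(\log p)$ disturbances may be Gaussian. When $g$ grows as a power of $p$, the optimal exponent of $g$ in the approximation ratio is 2.

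We assumed throughout that the DSEP is correct. The results are theoretical, and we have not evaluated the algorithms on data. When nothing is known about the disturbances, a gap remains between the ratios in Theorems 3.5 and 4.2.

## A. Appendix

### A.1 Some basic facts on cells and cuts

A *moral orientation* of a cell $C$ is an acyclic orientation of the edges meeting $C$ such that all edges between $\partial C$ and $C$ point into $C$, and the parents of every node of $C$ form a clique. The moral orientations of $V$ are the DMGs on $H$.

**Lemma A.1.** The moral orientations of a cell $C$ are exactly those obtained as follows. Choose $v\in C$ adjacent to all of $\partial C$, put $Pa(v)=\partial C$, and choose a moral orientation of each $C'\in\mathrm{comp}(C\setminus\{v\})$. The source of each $C'$ then has last parent $v$.

*Proof.* For such a $v$, we have $v\in\partial C'\subseteq\partial C\cup\{v\}$, so each $C'$ is a cell. The combined orientation is acyclic and all its parent sets are cliques.

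Conversely, take a moral orientation of $C$. By Proposition 2.1(2), the DAG induced on $C$ has a unique source $v$. For $a\in\partial C$, the DAG induced on $C\cup\{a\}$ is a DMG, and its unique source is $a$. Hence $v$ has a parent in this DAG, which must be $a$. Thus $Pa(v)=\partial C$. All edges between $\partial C\cup\{v\}$ and $C'$ point into $C'$, so each $C'$ inherits a moral orientation.

By the same argument, the source of $C'$ has parent set $\partial C'$. The last element of this set is $v$. ∎

The next lemma is the argument of [10, Lemmas 3, 5 and 6], adapted to mixed graphs.

**Lemma A.2.** If $\kappa\le k$, every maximal clique $K$ has at most $(p+1)2^{O(\sqrt k)}$ $\kappa$-cuts. They can be listed in polynomial time per cut.

*Proof.* Let $D=D(G,N)$ be a nearest DEP, and order $K$ by $G$. For a $\kappa$-cut $L$, call $(a,b)\in L\times(K\setminus L)$ an inversion if $b$ precedes $a$. For an inversion, $a\to b\notin D$. So either $a\to b\notin M$, or $M$ and $D$ differ on this edge. Hence there are at most $\kappa+k\le2k$ inversions.

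For each element of $L$, count the elements of $K\setminus L$ that precede it. These counts form a nondecreasing sequence that determines $L$, and their sum is the number of inversions. Thus $L$ is determined by $|L|$ and a partition of an integer $j\le2k$. Since $j$ has at most $e^{\pi\sqrt{2j/3}}$ partitions, the bound follows.

To list the cuts, form the digraph on $K$ with an arc $(a,b)$ whenever $a\to b\notin M$. The $\kappa$-cuts are the sets with at most $\kappa$ outgoing arcs. Decide the membership of the nodes one at a time. A minimum cut computation tells whether a partial decision extends to a $\kappa$-cut, so every branch that we keep produces one. ∎

### A.2 Proofs of Theorems in Section 3

**Proof of Theorem 3.3.** Each class $A$ has exactly one node $t$ that is not tied to a last parent. We call it the top of $A$. It is an ancestor of all other nodes of $A$. Every node of $N$ forms a class by itself.

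If $u$ is the last parent of $v$, then $Pa(v)\subseteq Pa(u)\cup\{u\}$. Induction along the ties therefore gives $Pa(t)\subseteq Pa(v)\subseteq Pa(t)\cup A$ for $v\in A$, and

$$
Q(v)=Pa(t)=Pa(v)\setminus A\qquad(v\in A).\tag{A.1}
$$

Order the classes by the positions of their tops in a topological order of $G$. By (A.1), every edge of $G$ between two classes points to the later class.

Reorient each class as an arbitrary DMG. The result is acyclic. The new parents of $v\in A$ consist of $Pa(t)$ and a clique in $A$, and together they form a clique by (A.1). No edge meeting $N$ has changed. This proves part 3. By Proposition 2.1(3), any node of $A$ can be made the source of $A$. Hence all edges inside a class are undirected in $D(G,N)$.

It remains to prove that every $G'\in[G,N]$ contains $a\to v$ for all $a\in Pa(t)$ and $v\in A$. We use induction on the order of the classes. The claim is clear if $t$ is the source of $G$ or if $t\in N$. Otherwise, let $u$ be the last parent of $t$ and let $A_0$ be the class of $u$. Then $Pa(t)\subseteq A_0\cup Q(u)$.

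First let $a\in Pa(t)\cap A_0$. If $u\in N$, then $a=u$, and $G'$ contains $a\to v$ by the definition of $[G,N]$. If $u\notin N$, there is a node $q\in Q(u)\setminus Pa(t)$, because $t$ is not tied to $u$. This node lies in a class before $A$, so by (A.1) it is not adjacent to $v$. By induction, $G'$ contains $q\to a$. Since $G'$ has no V-structure, it contains $a\to v$. In particular, $G'$ contains $u\to v$.

Now let $a\in Pa(t)\cap Q(u)$. By induction, $G'$ contains $a\to u$. Together with $u\to v$, acyclicity gives $a\to v$. Parts 1 and 2 follow. ∎

**Proof of Proposition 3.2.** Part 1 follows from the triangle inequality and $k\le d(M,D_0)$.

For part 2, write $D_0=D(G_0,N_0)$. We first count the DEPs $D$ with $d(D,D_0)=j$. Let $G_D$ be obtained from $D$ by orienting its undirected edges as in $G_0$. By Proposition 2.1(2) and Theorem 3.3(3), $D=D(G_D,N)$ for some $N$. Moreover, $G_D$ differs from $G_0$ only on edges where $D$ differs from $D_0$.

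Let $n_v$ be the number of parents of $v$ in $G_0$ that are children of $v$ in $G_D$. Then $\sum_vn_v\le j$. These numbers determine $G_D$, as we see by inserting the nodes in a topological order of $G_0$. When $v$ is inserted, its earlier neighbors in its undirected component of $G_{\mathrm{dsep}}$ form a clique that is already ordered. Its children in this clique must be the last $n_v$ nodes. Hence there are at most $2^p\binom{p+j}{p}$ such DEPs.

If $d(M,D)\le d(M,D_0)$, then $M$ is wrong on at least half of the $j$ edges where $D$ and $D_0$ differ. By the Chernoff bound, this has probability at most $(4\eta(1-\eta))^{j/2}=\theta^{2j}$. The probability in question is therefore at most

$$
\sum_{j\ge t}2^p\binom{p+j}{p}\theta^{2j}\le2^p\theta^t\sum_{j\ge0}\binom{p+j}{p}\theta^j=2^p\theta^t(1-\theta)^{-p-1}.\qquad∎
$$

**Proof of Theorem 3.4.** It suffices to treat one component $H$. In this proof, $k$ denotes the optimum on $H$.

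(1) Unfold (3.2) from $(V,\emptyset)$, choosing a node and one of the two lines in every cell that arises. By Lemma A.1, these choices correspond exactly to the pairs $(G,N)$ allowed by the prior knowledge.

When the state $(C,P)$ is reached and $v$ is chosen, we have $Pa(v)=\partial C$. We claim that $P$ is the value that (3.1) gives to $Q(v)$ if $v\notin N$. This is true at $(V,\emptyset)$. Suppose it is true at $(C,P)$, and let $v'$ be the source of $C'\in\mathrm{comp}(C\setminus\{v\})$. Its last parent is $v$. If $v\in N$, then $Q(v')=\partial C'$. If $v\notin N$ and $v'\notin N$, then $Q(v')=P[C']$. This proves the claim.

The total cost of the choices is thus $\sum_v\mathrm{err}(v,Pa(v),Q(v))=d(M,D(G,N))$. Hence $f(V,\emptyset)=k$.

The pair $P\subseteq\partial C$ lies in one of at most $p$ maximal cliques, so there are at most $3^\omega p$ such pairs. Given $\partial C$, the cell $C$ is one of at most $p$ components of $V\setminus\partial C$. Each state takes polynomial time.

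(2) A finite value of the restricted recursion is the distance to some admissible DEP, so it is at least $k$. Thus Algorithm 1 does not stop while $\kappa<k$. We show that the value is $k$ when $\kappa=k$.

Let $D=D(G,N)$ be a nearest DEP. By Proposition 2.1(2) and Theorem 3.3(3), we may assume that $G$ agrees with $G_0$ inside every class. Take a node $v$, its class $A$, and a maximal clique $K\supseteq Pa(v)\cup\{v\}$. Order the classes as in Theorem 3.3(2). Let $L$ be the set of nodes of $K$ in classes before $A$, and put $L'=L\cup(A\cap K)$.

In $D$, all edges between $L$ and $K\setminus L$ are directed out of $L$, and the same holds for $L'$. Since $d(M,D)=k$, both sets are $k$-cuts. Furthermore,

$$
Q(v)=L,\qquad Pa(v)=L\cup(L'\cap Pa_0(v)).
$$

Hence $Q(v)$ and $Pa(v)$ belong to $\mathcal S_k$ for every $v$. In each state $(C,P)$ used by $(G,N)$, both $\partial C$ and $P$ are sets of one of these two forms. None of these states is discarded, so the algorithm stops at $\kappa=k$ with a nearest DEP.

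By Lemma A.2, $\mathcal S_\kappa$ has size $2^{O(\sqrt k)}p^{O(1)}$ for $\kappa\le k$ and can be built within the same bound. There are $k+1$ rounds, each with at most $p|\mathcal S_\kappa|^2$ states. ∎

For Theorem 3.5, we first approximate the nearest DAG.

**Lemma A.3.** For fixed $\varepsilon>0$, one can find in polynomial time a DAG $\hat G$ in the MEC such that $d(M,\hat G)\le(1+\varepsilon)\,d(M,G)$ for every $G$ in the MEC.

*Proof.* We again work on one component. For a cell $C$, let $h(C)$ be the least number of disagreements with $M$ in a moral orientation of $C$. For a clique $J$, let $\phi(J)$ be the least number of disagreements in a linear order of $J$. We claim that

$$
h(C)=\min_K\Big\{\phi(K\cap C)+\sum_{v\in K\cap C}\mathrm{err}(v,\partial C,\partial C)+\sum_{C'\in\mathrm{comp}(C\setminus K)}h(C')\Big\},\tag{A.2}
$$

where $K$ ranges over the maximal cliques of $H$ with $\partial C\subsetneq K\subseteq\partial C\cup C$.

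Each $C'$ is a cell, because $\partial C'\subseteq K$. Any linear order of $K\cap C$, together with moral orientations of the cells $C'$, gives a moral orientation of $C$. So $h(C)$ is at most the right-hand side.

Conversely, take an optimal moral orientation of $C$. Choose a largest $J\subseteq C$ such that $K=\partial C\cup J$ is a clique and no edge enters $J$ from $C\setminus J$. By Lemma A.1, $J\ne\emptyset$. Each $C'\in\mathrm{comp}(C\setminus J)$ is a cell and inherits a moral orientation.

Suppose that a node outside $K$ is adjacent to all of $K$. It has a neighbor in $J$, so it lies in some $C'$, and then $\partial C'=K$. By Lemma A.1, the source of $C'$ can be added to $J$, a contradiction. Hence $K$ is a maximal clique, which proves (A.2).

Every cell reached from $V$ by (A.2) is a component of $V\setminus K$ for some maximal clique $K$. Thus at most $p^2+1$ cells occur.

To approximate $\phi$, put $w_{uv}=1$ and $w_{vu}=0$ if $u\to v\in M$, and put $w_{uv}=w_{vu}=1/2$ if $u-v\in M$. The number of disagreements of a linear order is the objective of Proposition 2.2 plus a nonnegative constant. So each $\phi(K\cap C)$ can be approximated within $1+\varepsilon$. All terms of (A.2) are nonnegative, and induction on $|C|$ gives an orientation of cost at most $(1+\varepsilon)h(C)$. ∎

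**Proof of Theorem 3.5.** Put $\kappa_0=\lceil2\varepsilon^{-1}\log^2p\rceil$. Run Algorithm 1 on all components for the time that Theorem 3.4(2) allows when $k\le\kappa_0$. This time is polynomial for fixed $\varepsilon$. If the algorithm finishes, return its output.

Otherwise $k>\kappa_0$. In this case return $\hat D=D(\hat G,\boldsymbol X_{\mathrm{ng}})$, with $\hat G$ from Lemma A.3. For every $G$ and every $N\supseteq\boldsymbol X_{\mathrm{ng}}$, the graphs $G$ and $D(G,N)$ differ only on edges with both ends outside $\boldsymbol X_{\mathrm{ng}}$. There are at most $g^2/2$ such edges. Applying this to a nearest DEP and to $\hat D$, we obtain

$$
d(M,\hat D)\le(1+\varepsilon)\Big(k+\frac{g^2}2\Big)+\frac{g^2}2\le(1+\varepsilon)k+\frac32g^2\le\Big(1+\varepsilon+\varepsilon\frac{g^2}{\log^2p}\Big)k.\qquad∎
$$

### A.3 Proofs of Theorems in Section 4

Both constructions attach gadgets to a clique $K$, with no edges between different gadgets. If we list $K$ first and then each gadget in its natural order, the earlier neighbors of every node form a clique. This defines a DMG, whose DSEP is its undirected skeleton. We take this skeleton as $G_{\mathrm{dsep}}$. In $M$, all edges inside $K$ are undirected.

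**Proof of Theorem 4.1.** We reduce from set splitting, which is NP-complete [11]. Its input is a set $Z$ of size $n$ and a family $\mathcal T$ of $m$ nonempty subsets of $Z$. The question is whether some $R\subseteq Z$ satisfies $\emptyset\ne T\cap R\ne T$ for all $T\in\mathcal T$.

Let $K=Z\cup\{s,b_1,b_2\}$. The disturbance of $s$ is known to be non-Gaussian, and all others are known to be Gaussian. Let $\ell$ be an integer chosen below.

For subsets $S_1\supsetneq\dots\supsetneq S_r$ of $K$, the gadget $(S_1,\dots,S_r)$ is a clique of new nodes divided into layers $Y_1,\dots,Y_r$ of size $\ell$. Each node of $Y_i$ is joined to all of $S_i$. In $M$, edges inside a layer are undirected. The other edges of the gadget point from $K$ to the layers, and from $Y_i$ to $Y_j$ for $i<j$. We attach the following gadgets:

- $(\{b_1\},\emptyset)$ and $(\{b_2\},\emptyset)$;
- $(T,\emptyset)$ for each $T\in\mathcal T$;
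- $(K\setminus T,\ K\setminus(T\cup\{b_1\}),\ K\setminus(T\cup\{b_1,b_2\}))$ for each $T\in\mathcal T$.

*If a splitting set $R$ exists, then $k\le(n+3)^2$.* Order $K$ as $R,\ s,\ Z\setminus R,\ b_2,\ b_1$, and then list each gadget layer by layer. By (3.1), every node of $K$ after $s$ has $Q=R\cup\{s\}$.

In every gadget, the last node of $S_1$ comes after $s$. Also $R\cup\{s\}\not\subseteq S_1$, because $s\notin S_1$ in a two-layer gadget and $R\cap T\ne\emptyset$ in a three-layer gadget. So the first node of $Y_1$ is not tied. If the first node of $Y_i$ is not tied, then all other nodes of $Y_i$ are tied, and their common set $Q$ contains $S_i$. Since $S_{i+1}\subsetneq S_i$, the first node of $Y_{i+1}$ is then not tied either. Thus every layer is a class, and the DEP differs from $M$ only inside $K$.

*If $k<\ell^2$, then a splitting set exists.* Let $D=D(G,\{s\})$ satisfy $d(M,D)<\ell^2$, and put $R=Pa(s)$.

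Suppose that a two-layer gadget has $S_1\subseteq R$. Every path from $s$ to the gadget passes through $S_1$, so no node of the gadget is a descendant of $s$. By (3.1), all these nodes have $Q=\emptyset$. Then all $\ell^2$ edges between the two layers are undirected in $D$, a contradiction. Hence $b_1,b_2\notin R$, and no $T\in\mathcal T$ is contained in $R$.

For the three-layer gadget of $T$, the set $J_T=S_3\cup Y_1\cup Y_2\cup Y_3$ is a clique containing $s$. Suppose that $R\subseteq J_T$. By Proposition 2.1(3), some DMG begins with $R$ in any order, then $s$, then the rest of $J_T$ in any order. All these DMGs belong to $[G,\{s\}]$. So $D$ is undirected inside $R$ and inside $J_T\setminus(R\cup\{s\})$.

Each of the $\ell^3$ triples in $Y_1\times Y_2\times Y_3$ then contains an undirected edge, and each edge between two layers lies in $\ell$ triples. This gives at least $\ell^2$ disagreements, a contradiction. Hence $R\not\subseteq J_T$ for every $T$.

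The only neighbors of $s$ outside $K$ lie in three-layer gadgets. If $R$ contained a node of the three-layer gadget of $T$, then $R\subseteq J_T$, because $R$ is a clique that avoids $b_1$ and $b_2$. Therefore $R\subseteq Z$. Now $R\not\subseteq J_T$ means $R\cap T\ne\emptyset$, so $R$ is a splitting set.

Finally, put $\nu=n+m+3$ and $\ell=(37\nu^4)^{\lceil1/\delta\rceil}$. The construction has polynomial size, with $p=n+3+(4+5m)\ell\le6\nu\ell$. Hence

$$
p^{2-\delta}(n+3)^2\le36\nu^4\ell^{2-\delta}<\ell^2 .
$$

So a $p^{2-\delta}$-approximation has distance less than $\ell^2$ from $M$ if and only if a splitting set exists. ∎

For Theorem 4.2, let $Z$ be a set of size $n\ge2$, and let $\mathcal B$ and $\mathcal R$ be families of nonempty subsets of $Z$. A *cover* is a set $U\subseteq Z$ that meets every member of $\mathcal B$. Given positive integers $\mu$ and $\lambda_T$ for $T\in\mathcal R$, attach the following gadgets to $K=Z\cup\{o,s\}$, with the indicated marks in $M$:

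- $\mu$ nodes, each joined only to $o$, by an undirected edge;
- for each $S\in\mathcal B$, $\mu$ copies of an undirected edge $y-y'$, with $a\to y$ and $a\to y'$ for all $a\in S$;
- for each $T\in\mathcal R$, $\lambda_T$ nodes, each joined to all of $T$ by undirected edges.

Define

$$
F(U)=|U|(n+1-|U|)+\sum_{T\in\mathcal R:\ T\cap U\ne\emptyset}\lambda_T|T| .
$$

**Lemma A.4.**

1. For every cover $U$, some DEP $D$ has $d(M,D)\le F(U)+n+1$.
2. From any DEP $D$ with $d(M,D)<\mu$, one can compute in polynomial time a cover $U$ with $F(U)\le d(M,D)$.

*Proof.* (1) Take $N=\{s\}$ and the order $o,\ Z\setminus U,\ s,\ U$, followed by the gadgets. The nodes of $K$ before $s$ have $Q=\emptyset$. The nodes of $U$ lie in one class, whose set $Q$ contains $s$. So exactly $|U|(n+1-|U|)+n+1$ edges inside $K$ are directed.

The pendant nodes are tied to $o$. For $S\in\mathcal B$, the last node of $S$ lies in $U$, and $s\notin S$. Hence $y$ is not tied, while $y'$ is tied to $y$. All these gadgets agree with $M$. A node attached to $T\in\mathcal R$ has $Q=\emptyset$ if $T\cap U=\emptyset$, and contributes at most $|T|$ disagreements otherwise.

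(2) Let $D=D(G,N)$. Since $d(M,D)<\mu$, some pendant edge $o-w$ is undirected in $D$. Let $A$ be the class of $o$ and $w$. It has at least two nodes, so $A\cap N=\emptyset$. The only neighbor of $w$ lies in $A$, so (A.1) gives $Q=\emptyset$ on $A$. Thus every edge between $A$ and its complement is directed out of $A$. Put $U=Z\setminus A$.

For each $S\in\mathcal B$, some copy of its gadget agrees with $M$. We may assume that $y\to y'$ in $G$. Then $Pa(y)=S$ and $y\notin N$. If $S\subseteq A$, rule (3.1) ties $y$ to its last parent, although the edge between them is directed. This is impossible, so $U$ is a cover.

The $|U|(n+1-|U|)$ edges between $\{o\}\cup(Z\setminus U)$ and $U$ are directed, so they disagree with $M$. Now let $T\in\mathcal R$ meet $U$, and let $x$ be a node attached to $T$. Consider any DAG in $[G,N]$. For $z\in T\cap U$, it contains $o\to z$, and hence $z\to x$, because $o$ and $x$ are not adjacent. For $a\in T\setminus U$, it contains $a\to z\to x$, and hence $a\to x$. So all $|T|$ edges at $x$ are directed in $D$. Summing gives $d(M,D)\ge F(U)$. ∎

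**Proof of Theorem 4.2.** (1) Let $r(U)$ be the number of members of $\mathcal R$ that meet $U$. Minimizing $r(U)$ over covers is the red-blue set cover problem, with $Z$ indexing its sets. Unless P = NP, this problem has no polynomial time $2^{\log^{1-\delta'}n}$-approximation for any fixed $\delta'>0$, even when $|\mathcal B|+|\mathcal R|=O(n)$ [6, 8]. Whether its optimum $r^*$ is zero can be decided in polynomial time, so assume $r^*\ge1$.

Put $\Lambda=(n+1)^2$, $\lambda_T=\lceil\Lambda/|T|\rceil$ and $\mu=\Lambda|\mathcal R|$. Then $p$ is polynomial in $n$, and

$$
\Lambda\,r(U)\le F(U),\qquad F(U)+n+1\le(2r(U)+1)\Lambda .
$$

By Lemma A.4(1), $k\le3\Lambda r^*$. Let $D$ be a $\rho$-approximation. If $d(M,D)<\mu$, take the cover $U$ given by Lemma A.4(2). Otherwise take $U=Z$. In both cases $\Lambda\,r(U)\le d(M,D)\le3\rho\Lambda r^*$, so $r(U)\le3\rho r^*$. For $\rho=2^{\log^{1-\delta}p}$ and large $n$, we have $3\rho\le2^{\log^{1-\delta/2}n}$. This proves part 1.

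(2) Given a graph with $n$ nodes, let $Z$ be its node set and $\mathcal B$ its edge set. Let $\mathcal R$ consist of all singletons, and put $\lambda_T=2n$. Covers are then vertex covers, and $F(U)=\Phi(|U|)$, where $\Phi(j)=j(3n+1-j)$. For $0\le j<n$,

$$
\Phi(j+1)-\Phi(j)=3n-2j\ge n+2 .
$$

Put $\mu=\Phi(n)+n+2$, and let $\tau$ be the minimum size of a vertex cover. By Lemma A.4(1), $k\le\Phi(\tau)+n+1<\mu$. By Lemma A.4(2), a nearest DEP yields a vertex cover $U$ with $\Phi(|U|)\le\Phi(\tau)+n+1$, and hence $|U|=\tau$.

In this instance $p=n^{O(1)}$, $k=O(n^2)$ and $\omega=n+2$. Either of the two running times would therefore give a minimum vertex cover in time $2^{o(n)}$, contradicting ETH. ∎
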